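# One more quadric can save exponentially many nodes: a strict hierarchy of convexifications for box quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex reformulation methods for box-constrained quadratic programs replace the "Shor plus RLT" semidefinite relaxation by a pool of convex quadratic underestimators, or quadrics. One quadric per leaf always reproduces the semidefinite bounds of a branch-and-bound tree. We show that in the worst case not even one of them can be spared. For some $\kappa>0$, all large $n$ and all $1\le p\le 2^{\kappa n}$, there is an instance with $n$ variables and values in $[0,1]$ that is solved exactly with $p+1$ quadrics and $p+1$ leaves. With any $p$ quadrics, every tree that branches on variables needs more than $2^{\kappa n}(p+1)$ leaves to bring the gap below $\kappa p^{-5}$. A second family gives the exponential blow-up at a constant gap, with polynomially many quadrics and leaves in place of $p+1$. Both lower bounds still hold if each node also receives all valid inequalities on at most $\kappa n$ variables, and $\kappa n$ rank-one cuts of its choice. They concern relaxations in the usual lifted space, without further variables.

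**Keywords:** Quadratic programming, convex reformulation, cutting quadrics, spatial branch-and-bound, lower bounds

## 1 Introduction and literature review

We ask how many convex quadratic cuts a spatial branch-and-bound needs to solve

$$(QBP)\qquad f^*=\min\{f(x)=\langle Q,xx^\top\rangle+c^\top x:\ x\in[0,1]^n\}.$$

Lambert and Porumbel [1] underestimate $f$ by the maximum of several convex quadrics. They prove that, on a fixed box, infinitely many quadrics give no better bound than the best single one. Yet in their experiments a few extra quadrics often halve the tree. This raises two questions. How much can an extra quadric gain over a whole tree? Can a small pool, if chosen well enough, always replace semidefinite programming at the nodes?

### 1.1 Relaxations and lower bounds from the literature

#### 1.1.1 Semidefinite and piecewise-quadratic relaxations

For a quadratic polynomial $g$, let $[g]$ be the affine function of $(x,Y)$ obtained by replacing each $x_ix_j$ with $Y_{ij}$. For a box $B\subseteq[0,1]^n$, the McCormick set $\mathcal M(B)$ [2] consists of the pairs $(x,Y)$, with $Y$ symmetric, such that $[gh]\ge0$ for all affine $g,h$ that are nonnegative on $B$. The "Shor plus RLT" bound [3] is

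$$SDP(B)=\min\{[f]:\ (x,Y)\in\mathcal M(B),\ Y\succeq xx^\top\}.$$

Its last constraint says that $[g^2]\ge0$ for all affine $g$.

Each matrix $S\succeq0$ defines a convex *quadric* $f_S(x,Y)=[f]-\langle S,Y-xx^\top\rangle$. A finite set $\mathcal K$ of such matrices, called a *pool*, gives the bound of [1]:

$$v(\mathcal K,B)=\min_{(x,Y)\in\mathcal M(B)}\ \max_{S\in\mathcal K}f_S(x,Y).$$

The methods QCR [4] and MIQCR [5, 6] keep a single quadric, computed at the root. Several quadrics are used in [1, 7, 8, 9]. Recent work continues to compress a root semidefinite program into a cheap formulation for the whole tree [10, 11, 12]. The bound guarantees of these methods concern one box at a time.

#### 1.1.2 Lower bounds

Exponential lower bounds on tree size go back to Jeroslow [13]. Basu et al. [14] separate branching, cutting and their combination in mixed-integer optimization. Kazachkov et al. [15] study the number and position of cuts in an abstract model.

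Other results show that spectrahedra are hard to approximate by small linear programs or by few small semidefinite blocks [16, 17, 18]. There, one relaxation must serve all objective functions, and there is no branching. Here the objective is fixed, the pool may depend on it, and branching may repair a weak bound. We know of no earlier result separating two pool sizes in this setting, even one quadric from two.

### 1.2 Our contributions

We prove that pool sizes form a strict hierarchy, with an exponential gap between consecutive levels, up to exponentially large pools (Theorem 1). The first level separates MIQCR from two quadrics at a constant accuracy.

The accuracy in Theorem 1 decreases polynomially with the pool size. Theorem 2 shows that large pools can be necessary at constant accuracy too. In particular, for every polynomial limit on the pool size, there are instances that semidefinite branch-and-bound solves with polynomially many nodes, while every pool within the limit needs exponentially many.

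The proofs build relaxed points of which no single quadric can cut off many. This adapts the hiding sets of Kaibel and Weltge [19] to the semidefinite cone. The main difficulty is that all nodes share the same matrix $Q$, and the points must keep this property after arbitrary branching. Other borrowed tools are credited where they are used.

Section 2 states the results. Section 3 introduces the instances and a general lower bound. Sections 4 and 5 prove the two theorems.

## 2 A hierarchy of piecewise-quadratic relaxations

Our lower bounds apply to a much stronger relaxation than $v(\mathcal K,B)$. Given an integer $r\ge2$ and a matrix $V\in\mathbb R^{n\times r}$, minimize $[f]$ subject to

$$\langle S,Y-xx^\top\rangle\ge0\qquad\forall S\in\mathcal K,\tag{1a}$$

$$(x_J,Y_{JJ})\in\operatorname{conv}\{(y_J,y_Jy_J^\top):y\in B\}\qquad\forall J\text{ with }|J|\le r,\tag{1b}$$

$$V^\top(Y-xx^\top)V\succeq0.\tag{1c}$$

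Let $v_r(\mathcal K,B)$ be the supremum of the optimal value over all $V$. It can only increase when $r$ grows or $B$ shrinks.

Constraint (1a) covers all nonnegative combinations of the pool, hence all penalty parameters in [1]. Constraint (1b) contains the McCormick inequalities and, for $r\ge3$, the triangle inequalities. Constraint (1c) is a semidefinite constraint chosen separately for each box.

**Proposition 1.**

(a) *If $B$ is full-dimensional, some $S\succeq0$ satisfies $v(\{S\},B)=SDP(B)$.*

(b) *If $\mathcal K'$ is a pool whose ranks sum to at most $r$, then $v(\mathcal K\cup\mathcal K',B)\le v_r(\mathcal K,B)$.*

*Proof.* Part (a) is known [1, 6]. The moments of the uniform distribution on $B$ satisfy $Y\succ xx^\top$. So the constraint $Y\succeq xx^\top$ has an optimal Lagrange multiplier $S$, and its Lagrangian is $f_S$.

For (b), let the columns of $V$ span the ranges of the matrices in $\mathcal K'$. A point satisfying (1a)–(1c) lies in $\mathcal M(B)$ and has $f_S\le[f]$ for every $S\in\mathcal K\cup\mathcal K'$. □

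A *bisection tree* halves the interval of one variable at each internal node. By (a), $N$ quadrics reproduce the semidefinite bounds at the leaves of any bisection tree with $N$ leaves.

The leaves of any tree that branches on variables, at any points and in any order, are boxes covering $[0,1]^n$. We therefore state the lower bounds for arbitrary covers by boxes.

**Theorem 1.** *There is $\kappa>0$ such that, for all large $n$ and all integers $1\le p\le2^{\kappa n}$, some instance of (QBP) with $n$ variables and $0=f^*\le f\le1$ on $[0,1]^n$ has the following properties.*

(a) *There are a bisection tree with $p+1$ leaves and a pool $\mathcal K^*$ of at most $p+1$ matrices such that $v(\mathcal K^*,B)\ge0$ at every leaf $B$.*

(b) *For every pool $\mathcal K$ of at most $p$ matrices, every cover of $[0,1]^n$ by at most $2^{\kappa n}(p+1)$ boxes contains a box $B$ with $v_{\lfloor\kappa n\rfloor}(\mathcal K,B)\le-\kappa p^{-5}$.*

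**Theorem 2.** *There are $\kappa,C>0$ such that, for all large $n$ and all integers $1\le p\le2^{\kappa n}$, some instance of (QBP) with $n$ variables and $0=f^*\le f\le1$ on $[0,1]^n$ has the following properties.*

(a) *There are a bisection tree with at most $(2p)^C$ leaves and a pool $\mathcal K^*$ of at most $(2p)^C$ matrices such that $v(\mathcal K^*,B)\ge0$ at every leaf $B$.*

(b) *For every pool $\mathcal K$ of at most $p$ matrices, every cover of $[0,1]^n$ by at most $2^{\kappa n}(2p)^C$ boxes contains a box $B$ with $v_{\lfloor\kappa n\rfloor}(\mathcal K,B)\le-\kappa$.*

The pool in (b) may be chosen with full knowledge of the instance and the cover. Thus (b) also applies to adaptive algorithms that generate at most $p$ distinct quadrics in total. Proposition 1(b) gives the following consequences.

**Corollary 1.** *Let $n$ be large.*

(a) *The instance of Theorem 1 with $p=1$ is solved exactly with two quadrics and three nodes. With any single quadric, including that of MIQCR, more than $2^{\kappa n}$ leaves are needed to bring the gap below $\kappa$.*

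(b) *Suppose the Cutting Quadrics Algorithm of [1], in its rank-one form, starts each node from the same pool of at most $p$ nonzero matrices and adds at most $\kappa n$ cuts. On the instance of Theorem 2 it needs more than $2^{\kappa n}(2p)^C$ leaves to bring the gap below $\kappa$. One suitable cut of unrestricted rank per leaf solves that instance with at most $(2p)^C$ leaves.*

## 3 A family of instances with a switchable diagonal

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_{\mathcal L}$ for the orthogonal projector onto a subspace $\mathcal L$.

### 3.1 Sites

A *site* is a triple $(\alpha,\beta,\gamma)$ of variables. Put

$$z=\alpha-2\beta+\gamma,\qquad w=\alpha-\gamma,\qquad u=\alpha+\gamma-1,$$

$$\pi=\beta(1-\alpha)+\gamma(1-\beta)+\gamma(1-\alpha).$$

The triple $(z,w,u)$ is an affine coordinate system. The polynomial $\pi$ vanishes at the four *states*

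| $(\alpha,\beta,\gamma)$ | 000 | 100 | 110 | 111 |
|---|---|---|---|---|
| $(z,w,u)$ | $(0,0,-1)$ | $(1,1,0)$ | $(-1,1,0)$ | $(0,0,1)$ |

At these states, the linear function $w$ equals $z^2$.

Take $m$ sites and a symmetric matrix $A$. For $d\in[0,2]^m$ define

$$\varphi_d=z^\top Az+\sum_i d_iw_i+8\sum_i\pi_i .$$

The Hessian of $\varphi_d$ does not depend on $d$, but $\varphi_d$ behaves like the form $A+\operatorname{Diag}(d)$. Our instances have further variables, called *controls*, that select $d$.

**Lemma 1.** *Let $\varepsilon\ge0$, $d\in[\varepsilon,2]^m$ and $A+\operatorname{Diag}(d)\succeq\varepsilon I$. Then $[\varphi_d]\ge\varepsilon\sum_i[w_i^2]$ at every feasible point of $SDP(B)$, for every box $B$.*

*Proof.* At each site,

$$w-z^2+4\beta(1-\alpha)+4\gamma(1-\beta)=\alpha(1-\alpha)+4\beta(1-\beta)+\gamma(1-\gamma)+2\gamma(1-\alpha),$$

$$w-w^2+2\gamma(1-\alpha)=\alpha(1-\alpha)+\gamma(1-\gamma).$$

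So $[w_i+4\pi_i]$ is at least both $[z_i^2]$ and $[w_i^2]$. Since $[\pi_i]\ge0$ and $4d_i\le8$,

$$[\varphi_d]\ge[z^\top(A+\operatorname{Diag}(d)-\varepsilon I)z]+\varepsilon\sum_i[w_i^2].$$

The first term is nonnegative because it linearizes a sum of squares. □

### 3.2 A general lower bound

Let $F\subseteq\{1,\dots,m\}$. A symmetric matrix $\Sigma$ of order $m$ is *$(F,r)$-admissible* if it is a convex combination of matrices whose rows in $F$ vanish and that have one of two types:

1. $\frac34I\preceq\Sigma_{JJ}\preceq I$ for every $J$ disjoint from $F$ with $|J|\le r$;
2. $\Sigma=\mathbb E\,\zeta\zeta^\top$ for a random vector $\zeta\in\{-1,0,1\}^m$.

A matrix of type 1 need not be positive semidefinite.

**Proposition 2.** *Suppose that for each $j$ in a finite set $\mathcal J$, some feasible value of the controls reduces $f$ to $\varphi_{d^j}$. Put $G_j=A+\operatorname{Diag}(d^j)$. Suppose that to each $j$, each $F$ with $|F|\le r$, and each subspace $Z\subseteq\mathbb R^m$ of dimension at most $r$, we can assign an $(F,r)$-admissible matrix $\Sigma(j,F,Z)$ such that:*

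- **(H1)** *$\Sigma(j,F,Z)$ is positive semidefinite on $Z$, and $\langle G_j,\Sigma(j,F,Z)\rangle\le-\Delta$.*
- **(H2)** *For any choice of pairs $(F_j,Z_j)$, every subset of $\mathcal J$ of size at least $|\mathcal J|/p$ has a nonempty subset over which the matrices $\Sigma(j,F_j,Z_j)$ have a positive semidefinite sum.*

*Then, for every pool $\mathcal K$ of at most $p$ matrices, every cover of $[0,1]^n$ by at most $2^r$ boxes contains a box with $v_r(\mathcal K,B)\le-\Delta$.*

*Proof.* We first find a large box for each $j$, then construct a relaxed point in it, and finally count quadrics.

(i) Fix $j$. Consider the $2^m$ points whose controls have the $j$-th value and whose sites are all in state 000 or 111. Some box $B_j$ of the cover contains at least $2^{m-r}$ of them.

Let $F_j$ be the set of sites at which $B_j$ does not allow both states. Then $|F_j|\le r$. At every other site, the factor of $B_j$ is all of $[0,1]^3$.

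(ii) We claim that every $(F_j,r)$-admissible $\Sigma$ yields a point $(x,Y)$ that satisfies (1b) on $B_j$ and

$$[f]=\langle G_j,\Sigma\rangle,\qquad Y-xx^\top\succeq\Sigma\oplus0.\tag{2}$$

In the last inequality, covariances are expressed in the coordinates $z$, followed by $w$, $u$ and the controls. Since $Y-xx^\top$ is concave in the semidefinite order, it suffices to treat the two types separately.

Fix the controls at their $j$-th value, and fix each site in $F_j$ at a state 000 or 111 allowed by $B_j$. On the other sites we use a random vector $\zeta$ with entries in $\{-1,0,1\}$, distributed like $-\zeta$. We set

$$z_i=\zeta_i,\qquad w_i=\zeta_i^2,\qquad u_i=(1-\zeta_i^2)\chi_i,$$

where the $\chi_i$ are independent uniform signs. Every site is then in one of the four states. Moreover $z$ has mean zero and is uncorrelated with $(w,u)$.

For type 2, use the given $\zeta$ multiplied by an independent uniform sign. The first and second moments of the resulting random point of $B_j$ prove the claim.

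For type 1, we construct $\zeta$ on each set $J$ of at most $r$ sites outside $F_j$, by Krivine's device [20]. For $i,i'\in J$, let $E_{ii}=0$ and $E_{ii'}=\Sigma_{ii'}/(\Sigma_{ii}\Sigma_{i'i'})$ if $i\ne i'$. Then $\|E\|\le\frac14\cdot\frac{16}{9}=\frac49$.

The operator norm is submultiplicative for the entrywise product. Hence the entrywise sine satisfies $\|\sin(\pi E/2)\|\le\sinh(2\pi/9)<1$. Let $g$ be a centered Gaussian vector with covariance $I+\sin(\pi E/2)$. The arcsine formula gives $\mathbb E\,\operatorname{sgn}(g_i)\operatorname{sgn}(g_{i'})=E_{ii'}$ for $i\ne i'$.

Put $\zeta_i=b_i\operatorname{sgn}(g_i)$, where the $b_i$ are Bernoulli variables of mean $\Sigma_{ii}$, independent of each other and of $g$. Then $z_J$ has covariance $\Sigma_{JJ}$. The pair $(w_i,u_i)$ has mean $(\Sigma_{ii},0)$. The covariance of $(w_J,u_J)$ is diagonal, with entries $\Sigma_{ii}(1-\Sigma_{ii})$ and $1-\Sigma_{ii}$.

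None of these moments depends on $J$, so together they define one point $(x,Y)$. It satisfies (1b) by construction. It satisfies (2) because $[\pi_i]=0$ and $[w_i]=\Sigma_{ii}$.

(iii) Suppose that $v_r(\mathcal K,B_j)>-\Delta$ for all $j$, and let $V_j$ be a matrix giving a value above $-\Delta$. View the columns of $V_j$ as linear forms in the new coordinates, and let $Z_j$ be the span of their $z$-parts.

By (H1) and (2), the point built from $\Sigma_j=\Sigma(j,F_j,Z_j)$ satisfies (1b) and (1c), and has value at most $-\Delta$. It must therefore violate (1a) for some $S\in\mathcal K$.

Let $\hat S\succeq0$ be the $z$-block of the quadratic form $S$ in the new coordinates. By (2), $\langle\hat S,\Sigma_j\rangle<0$. One matrix $S$ does this for at least $|\mathcal J|/p$ indices $j$. Summing over the subset given by (H2) is a contradiction. □

### 3.3 Two tools

The first tool is a quantitative form of Finsler's lemma. If $\|H\|\le2$, $H$ is positive semidefinite on a subspace $\mathcal L$, and $0<\varepsilon\le1$, then

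$$H+\varepsilon I+(6/\varepsilon)P_{\mathcal L^\perp}\succeq0.\tag{3}$$

Indeed, write $z=z'+z''$ along $\mathcal L\oplus\mathcal L^\perp$. Then

$$z^\top Hz\ge-4|z'||z''|-2|z''|^2\ge-\varepsilon|z'|^2-(6/\varepsilon)|z''|^2.$$

The second tool is a standard consequence of measure concentration. Let $O_1,\dots,O_T$ be independent Haar matrices in $SO(k)$. Let $h$ be a function of them that is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then, by [21, Theorem 5.17],

$$\Pr(h\ge\mathbb Eh+t)\le e^{-(k-2)t^2/(24L^2)}.$$

**Lemma 2.** *For every $\theta>0$ there is $\delta\in(0,1)$ such that the following holds for large $k$. Let $W$ be a product of at most ten factors, each equal to some $O_g$, some $O_g^\top$, or a fixed orthogonal matrix. With probability at least $1-e^{-\delta k}$, every submatrix of $W-\mathbb EW$ with at most $\delta k$ rows and at most $\delta k$ columns has norm at most $\theta$.*

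*Proof.* For unit vectors $y,y'$, the function $y^\top Wy'$ is 10-Lipschitz. There are at most $(e/\delta)^{\delta k}$ supports of size $\lfloor\delta k\rfloor$. The unit sphere on each has a $\frac14$-net of size at most $9^{\delta k}$. The norm of a submatrix is at most twice the maximum of its bilinear form over the two nets.

The failure probability is thus at most $2(9e/\delta)^{2\delta k}e^{-(k-2)\theta^2/9600}$. For small $\delta$ and large $k$, this is below $e^{-\delta k}$. □

We always take $k$ even. Then $-O_g$ has the same distribution as $O_g$, so a product containing $O_g$ or $O_g^\top$ an odd number of times in total has mean zero.

## 4 One more quadric: proof of Theorem 1

Leaf $j$ will have to certify that $|\xi_1+(j/p)\xi_2|^2\ge0$, where $\xi_1,\xi_2$ are long vectors of linear forms. These $p+1$ squares need different quadrics. We hide them in a random subspace, so that fixing a small fraction of the sites does not bring them any closer together.

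### 4.1 The matrices

Let $k=2\lfloor n/20\rfloor$, $m=3k$ and $\theta=1/100$. Take $\delta$ from Lemma 2 and let $r=\lfloor\delta k/2\rfloor$.

By Lemma 2, there are orthogonal matrices $O_{-1},O_0,O_1$ of order $k$ with the following property. In each $O_g$, and in each $O_gO_{g'}^\top$ with $g\ne g'$, every submatrix with at most $2r$ rows and at most $2r$ columns has norm at most $\theta$.

Split $O_g=(O_g'\ \ O_g'')$, where $O_g''$ has $2r$ columns. For $\xi=(\xi_0,\xi_1,\xi_2)\in\mathbb R^{k-2r}\times\mathbb R^{2r}\times\mathbb R^{2r}$, define $z=\Phi\xi\in\mathbb R^m$ by its three blocks

$$z^{(g)}=O_g'\xi_0+O_g''(\xi_1+g\xi_2),\qquad g=-1,0,1.$$

Let $\mathcal L$ be the range of $\Phi$. The Lagrange polynomials for the nodes $-1,0,1$ are

$$\lambda_{-1}(a)=\tfrac12(a^2-a),\qquad\lambda_0(a)=1-a^2,\qquad\lambda_1(a)=\tfrac12(a^2+a).$$

For $a\in[0,1]$, define $H_a$ by

$$z^\top H_az=\sum_g\lambda_g(a)|z^{(g)}|^2-|O_0'^\top z^{(0)}|^2 .$$

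Then $\|H_a\|\le2$. On $\mathcal L$ we have $|z^{(g)}|^2=|\xi_0|^2+|\xi_1+g\xi_2|^2$. Interpolation therefore gives $z^\top H_az=|\xi_1+a\xi_2|^2$ on $\mathcal L$, that is,

$$\Phi^\top H_a\Phi=(1+a^2)P_{N_a},\qquad N_a=\{(0,y,ay):y\in\mathbb R^{2r}\}.\tag{4}$$

Set

$$\eta=\frac1{24p^2},\qquad\varepsilon=\frac{\eta r}{8m},\qquad G_a=H_a+2\varepsilon I+\frac6\varepsilon P_{\mathcal L^\perp}.$$

By (3), $G_a\succeq\varepsilon I$.

Let $d(a)$ equal $1+\lambda_g(a)$ on block $g$. Then $d(a)\in[\frac78,2]^m$, and $A=G_a-\operatorname{Diag}(d(a))$ does not depend on $a$. We can write $d(a)=d^{(0)}+ad^{(1)}+a^2d^{(2)}$, where the entries of $d^{(1)}$ and $d^{(2)}$ lie in $[-1,1]$.

### 4.2 The instance and its small tree

We need a selector with exactly $p+1$ leaves. The recursion below is the familiar one for building posets with a prescribed number of ideals (see [22]).

**Lemma 3.** *For every $N\ge1$ there are $q\le2\log_2N$ variables $s_l$, nonnegative integers $\nu_l$ with sum $N-1$, a sum $\psi$ of distinct terms $s_l(1-s_{l'})$, and a bisection tree of $[0,1]^q$ with leaves $B_0,\dots,B_{N-1}$, with the following property. Each $B_j$ contains a 0–1 point $s^j$ such that*

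$$\psi(s^j)=0,\qquad\sum_l\nu_ls^j_l=j,\qquad[\psi]\ge\tfrac12\sum_l|s_l-s^j_l|\ \text{ on }\mathcal M(B_j).$$

*Proof.* The case $N=1$ needs no variable. Each step introduces a new variable $t$, adds $t(1-t)$ to $\psi$, and bisects $t$ at the root. Note that $[t(1-t)]\ge t/2$ on the lower half, and $[t(1-t)]\ge(1-t)/2$ on the upper half.

To pass from $N$ to $2N$, give $t$ weight $N$ and copy the old tree into both halves.

To pass from $N$ to $N+1$, give $t$ weight 1 and also add $\sum_lt(1-s_l)$ to $\psi$. Copy the old tree into the lower half. Make the upper half a leaf, with the all-ones point. On this leaf, $[t(1-s_l)]\ge(1-s_l)/2$.

The binary expansion of $N$ gives at most $2\log_2N$ steps. □

Apply Lemma 3 with $N=p+1$, and put $\omega_l=\nu_l/p$. The controls are $s_l,e_l,e_l'$ for $1\le l\le q$. Define

$$a=\sum_l\omega_ls_l,\qquad b=\sum_l\omega_le_l,\qquad\rho_l=e_l+e_l'-a,$$

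$$X_1=\sum_id_i^{(1)}w_i,\qquad X_2=\sum_id_i^{(2)}w_i,\qquad\Psi=\psi+\sum_l\big(e_l(1-s_l)+e_l's_l\big).$$

Before normalization, the objective is

$$f=\varphi_{d^{(0)}}+aX_1+bX_2+\frac m\varepsilon\Big(\Psi+\sum_l\rho_l^2\Big).\tag{5}$$

It has $9k+3q\le n$ variables when $\kappa$ is small and $n$ is large. We pad with unused controls.

At $s=s^j$, $e_l=s_l^j\,j/p$ and $e_l'=(1-s_l^j)\,j/p$, the penalty vanishes, $a=j/p$ and $b=a^2$. So $f$ reduces to $\varphi_{d(j/p)}$ there. Also $f(0)=0$.

We now show that $SDP(B)\ge0$ at each leaf $B$ of the tree of Lemma 3, where all variables other than $s$ range over $[0,1]$.

Fix leaf $j$, and put $\bar a=j/p$. Let $I_0$ and $I_1$ be the sets of indices at which $s^j$ is 0 and 1. The function $\tau_l=|s_l-s_l^j|$ is affine on the cube. With $\rho=\sum_{l\in I_1}\omega_l\rho_l$, we have

$$f=\varphi_{d(\bar a)}+(a-\bar a)X_1+(b-\bar a^2)X_2+\frac m\varepsilon\Big(\Psi+\sum_l\rho_l^2\Big),$$

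$$b-\bar a^2-\rho=\sum_{I_0}\omega_le_l-\sum_{I_1}\omega_le_l'+\bar a(a-\bar a).$$

Since $|X_1|,|X_2|\le m$ on the cube, the McCormick inequalities give $|[gX_i]|\le m[g]$ for every nonnegative affine $g$. They also give $e_l\le[e_l(1-s_l)]+\tau_l$ for $l\in I_0$, and $e_l'\le[e_l's_l]+\tau_l$ for $l\in I_1$. Using $[\psi]\ge\frac12\sum_l\tau_l$, we obtain

$$\big[(a-\bar a)X_1+(b-\bar a^2-\rho)X_2\big]\ge-m\Big(2\sum_l\tau_l+\sum_{I_0}e_l+\sum_{I_1}e_l'\Big)\ge-6m[\Psi].$$

The semidefinite constraint and $\sum_l\omega_l^2\le1$ give

$$[\rho X_2]\ge-\varepsilon\sum_i[w_i^2]-\frac m{4\varepsilon}[\rho^2]\ge-\varepsilon\sum_i[w_i^2]-\frac m{4\varepsilon}\sum_l[\rho_l^2].$$

Add these two bounds and that of Lemma 1. As $\varepsilon\le1/6$, we get $[f]\ge0$. Hence $f^*=0$, and Proposition 1(a) proves part (a) of Theorem 1.

### 4.3 No quadric serves two leaves

We verify the hypotheses of Proposition 2 for $\mathcal J=\{0,\dots,p\}$, with $G_j$ the matrix $G_a$ for $a=j/p$.

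(i) *Geometry of few rows.* Let $\mu=(\mu_{-1},\mu_0,\mu_1)\in\mathbb R^m$ have at most $2r$ nonzero entries. Then

$$\Phi^\top\mu=\Big(\sum_gO_g'^\top\mu_g,\ \sum_gO_g''^\top\mu_g,\ \sum_gg\,O_g''^\top\mu_g\Big).$$

The first two components together form $\sum_gO_g^\top\mu_g$, whose squared norm is within $2\theta|\mu|^2$ of $|\mu|^2$. The second and third components have squared norms at most $3\theta^2|\mu|^2$ and $2\theta^2|\mu|^2$. Therefore

$$(1-2\theta)|\mu|^2\le|\Phi^\top\mu|^2\le(1+3\theta)|\mu|^2.\tag{6}$$

Let $\mathcal X_F$ be the span of the rows of $\Phi$ indexed by $F$, and let $\mathcal C=\{\xi:\xi_0=0\}$. The same estimates show that

$$|\langle h,y\rangle|\le3\theta|h||y|\qquad\text{for }h\in\mathcal X_F,\ y\in\mathcal C,\ |F|\le2r.\tag{7}$$

(ii) *The matrices $\Sigma$.* Fix $a=j/p$, $F$ and $Z$. Let $P$ be the projector onto $\mathcal X_F$, and $R$ the projector onto $(I-P)N_a$. Then $P+R$ is the projector onto $\mathcal X_F+N_a$. By (7), $R$ has rank $2r$.

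Let $R'$ be the projector onto the subspace of the range of $R$ orthogonal to $\Phi^\top Z$. Its rank is at least $r$. Define

$$\Gamma=I-P-R-\eta R',\qquad\Sigma(j,F,Z)=\tfrac78\,\Phi\Gamma\Phi^\top.$$

The rows of $\Sigma$ in $F$ vanish, because $\Gamma$ vanishes on $\mathcal X_F$.

Let $\mu$ be a unit vector supported on a set $J$ disjoint from $F$, with $|J|\le r$. Put $h=(I-P)\Phi^\top\mu$, which lies in $\mathcal X_{F\cup J}$. Since $|h|$ is the distance from $\Phi^\top\mu$ to $\mathcal X_F$, (6) gives $1-2\theta\le|h|^2\le1+3\theta$.

For $y\in N_a$, (7) gives

$$|\langle h,(I-P)y\rangle|=|\langle h,y\rangle|\le3\theta|h||y|\le4\theta|h|\,|(I-P)y|.$$

So $|Rh|\le4\theta|h|$. It follows that

$$\mu^\top\Phi\Gamma\Phi^\top\mu=|h|^2-|Rh|^2-\eta|R'h|^2\in[\tfrac67,\tfrac87].$$

Thus $\Sigma$ is admissible, of type 1.

(iii) *Condition (H1).* The matrix $\Sigma$ is positive semidefinite on $Z$, because $R'$ vanishes on $\Phi^\top Z$.

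By (7), every unit vector $h$ in the range of $R$ has $|P_{N_a}h|^2\ge1-9\theta^2$. Also, $I-P-R$ vanishes on $N_a$. Using (4) and $\operatorname{tr}\Sigma\le m$, we get

$$\langle G_a,\Sigma\rangle=-\tfrac78(1+a^2)\,\eta\operatorname{tr}(P_{N_a}R')+2\varepsilon\operatorname{tr}\Sigma\le-\tfrac34\eta r+2\varepsilon m=-\tfrac12\eta r.$$

So we may take $\Delta=\eta r/2$.

(iv) *Condition (H2).* A set of at least $(p+1)/p$ indices contains two distinct ones. Call their data $(a_i,F_i,R_i,\Gamma_i)$ for $i=1,2$. We show that $\Gamma_1+\Gamma_2\succeq0$.

For any $\xi$ and each $i$, write $\xi=h_i+y_i+o_i$, with $h_i\in\mathcal X_{F_i}$, $y_i\in N_{a_i}$, and $o_i$ orthogonal to both spaces. Since $R_i\xi=R_iy_i$,

$$\xi^\top\Gamma_i\xi\ge|o_i|^2-\eta|y_i|^2.\tag{8}$$

The vector $y_1-y_2$ lies in $\mathcal C$. It differs from $o_2-o_1$ by an element of $\mathcal X_{F_1\cup F_2}$. By (7),

$$|y_1-y_2|^2\le\frac{|o_1-o_2|^2}{1-9\theta^2}\le3\big(|o_1|^2+|o_2|^2\big).$$

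For $y\in N_{a_1}$, the squared distance from $y$ to $N_{a_2}$ is

$$\frac{(a_1-a_2)^2}{(1+a_1^2)(1+a_2^2)}\,|y|^2\ge\frac{|y|^2}{4p^2},$$

and the same holds with the indices exchanged. Hence

$$|y_1|^2+|y_2|^2\le8p^2|y_1-y_2|^2\le24p^2\big(|o_1|^2+|o_2|^2\big).$$

As $\eta=1/(24p^2)$, summing (8) proves (H2).

(v) *Normalization.* We have $\|A\|=O(1/\varepsilon)$, $1/\varepsilon=O(p^2)$ and $q^2=O(p)$. So (5) is $O(mp^3)$ on the cube, while $\Delta=\Omega(m/p^2)$. Dividing $f$ by its maximum leaves a gap of $\Omega(p^{-5})$.

Finally, $r=\Omega(n)$. For small $\kappa$ we thus have $\kappa n\le r$ and $2^{\kappa n}(p+1)\le2^r$. Proposition 2 gives part (b). □

## 5 Constant accuracy: proof of Theorem 2

Here the leaves are the vertices of a matrix cube in the sense of Ben-Tal and Nemirovski [23]. We show that one quadric can serve only an exponentially small fraction of them.

Fix $\varepsilon=10^{-3}$, $T=(14/\varepsilon)^2$ and $\theta=1/(200T^4)$, and take $\delta$ from Lemma 2. Put

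$$q=\lceil2\theta^{-2}\ln(4Tp)\rceil,$$

so that $2^q\le(2p)^C$ for an absolute constant $C$.

Let $k$ be the largest multiple of $2q$ with $3Tk+q\le n$, and let $m=Tk$. For small $\kappa$ and large $n$, we have $k\ge n/(4T)$ and $Tq\le\delta k$.

### 5.1 The matrices

For $\sigma\in\{\pm1\}^q$, let $D_\sigma$ be the diagonal matrix of order $k$ in which each $\sigma_l$ and each $-\sigma_l$ occupies $k/(2q)$ fixed positions. Then $\operatorname{tr}D_\sigma=0$ and $\operatorname{tr}(D_\sigma D_{\sigma'})/k=\langle\sigma,\sigma'\rangle/q$.

Call a tuple $\sigma^1,\dots,\sigma^T$ *spread* if $|\langle\sigma^i,\sigma^j\rangle|\le\theta q$ for all $i\ne j$.

Given orthogonal matrices $O_1,\dots,O_T$, let $\Phi$ be the $m\times k$ matrix obtained by stacking them. Put

$$\mathbf D_\sigma=I_T\otimes D_\sigma,\qquad U_\sigma=\Phi^\top\mathbf D_\sigma\Phi=\sum_gO_g^\top D_\sigma O_g.$$

As before, $\mathcal L$ is the range of $\Phi$, and $\mathcal X_F$ is the span of its rows in $F$.

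**Lemma 4.** *The matrices $O_g$ can be chosen so that the following hold for all $\sigma$, all spread tuples, and all $F$ with $|F|\le\delta k$.*

(a) *$\|U_\sigma\|\le14\sqrt T$ and $\|\sum_jU_{\sigma^j}\|\le42T$.*

(b) *$0.99|\mu|^2\le|\Phi^\top\mu|^2\le1.01|\mu|^2$ for $\mu$ supported on $F$.*

(c) *$|h^\top U_\sigma h|\le2|h|^2$ for $h\in\mathcal X_F$.*

(d) *$|\sum_jU_{\sigma^j}h_j|^2\le9T\sum_j|h_j|^2$ for $h_1,\dots,h_T\in\mathcal X_F$.*

(e) *$\operatorname{tr}U_\sigma^2\ge m/2$.*

*Proof.* Choose the $O_g$ independently from the Haar measure on $SO(k)$.

(i) Let $D$ be diagonal and traceless, with $\|D\|\le1$ and $\operatorname{tr}D^2=\varrho k$. Let $y$ be uniform on the unit sphere, and let $g$ be standard Gaussian. For $|t|\le\frac14$, Jensen's inequality applied to $|g|^2$ gives

$$\mathbb Ee^{tk\,y^\top Dy}\le\mathbb Ee^{t\,g^\top Dg}=\prod_i(1-2tD_{ii})^{-1/2}\le e^{2t^2\varrho k}.$$

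A $\frac14$-net of the sphere then shows that, for $0<t\le\frac14$,

$$\Pr\Big(\Big\|\sum_gO_g^\top DO_g\Big\|>2M\Big)\le2\cdot9^k\,e^{-k(tM-2t^2T\varrho)}.$$

For $D=D_\sigma$, take $t=T^{-1/2}$ and $M=7\sqrt T$. For the average $D$ of the matrices $D_{\sigma^j}$ over a spread tuple, we have $\varrho\le1/T+\theta\le2/T$. In this case take $t=\frac14$ and $M=21$.

In both cases the probability is at most $2\cdot9^ke^{-5k}$. There are at most $2^q+2^{Tq}\le2^{k+1}$ cases, so (a) holds with probability tending to one.

(ii) Consider the family of matrices

$$W_b=O_b^\top,\qquad W_{g,b,\sigma}=O_g^\top D_\sigma O_gO_b^\top\quad(g\ne b).$$

Take two distinct members $W,W'$. If their indices $b$ differ, then $W^\top W'$ contains one of the matrices $O_b$ an odd number of times, so its mean is zero.

If the indices $b$ agree, we use $\mathbb E\,O_g^\top D_\sigma O_g=0$. The mean is again zero, except for a pair $W_{g,b,\sigma},W_{g,b,\sigma'}$. For such a pair it is $(\langle\sigma,\sigma'\rangle/q)I$.

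Discard the pairs of this last kind that have $|\langle\sigma,\sigma'\rangle|>\theta q$. Apply Lemma 2 to the $O(4^q)$ remaining products. With probability tending to one, all their submatrices with at most $\delta k$ rows and columns have norm at most $2\theta$. Fix matrices $O_g$ with this property and with (a).

Take at most $T^3$ members of the family with no discarded pair, and vectors $\mu_W$ with at most $\delta k$ nonzero entries each. Then

$$\Big|\,\big|\textstyle\sum_WW\mu_W\big|^2-\sum_W|\mu_W|^2\Big|\le2\theta T^3\sum_W|\mu_W|^2\le0.01\sum_W|\mu_W|^2.\tag{9}$$

Applied to the matrices $W_b$, this is (b).

(iii) Let $h=\Phi^\top\mu$, with $\mu=(\mu_1,\dots,\mu_T)$ supported on $F$. Then $U_\sigma h=h'+h''$, where

$$h'=\Phi^\top\mathbf D_\sigma\mu,\qquad h''=\sum_{g\ne b}W_{g,b,\sigma}\,\mu_b .$$

By (b), $|h'|^2\le1.03|h|^2$. Also $|\langle h,h''\rangle|\le2\theta T^3|\mu|^2\le0.02|h|^2$. This gives (c).

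For (d), decompose each $U_{\sigma^j}h_j$ in this way. Both $|\sum_jh_j'|^2$ and $|\sum_jh_j''|^2$ are at most $1.03\,T\sum_j|h_j|^2$. The first bound follows from Cauchy–Schwarz, and the second from (9) and (b). This gives (d).

Finally,

$$\operatorname{tr}U_\sigma^2=Tk+\sum_{g\ne b}\operatorname{tr}(W_b^\top W_{g,b,\sigma}D_\sigma)\ge Tk-2\theta T^2k,$$

which gives (e). □

### 5.2 The instance and its small tree

Since $\Phi^\top\Phi=TI$, Lemma 4(a) shows that $\varepsilon I-\mathbf D_\sigma$ is positive semidefinite on $\mathcal L$. By (3),

$$G_\sigma=2\varepsilon I-\mathbf D_\sigma+\frac6\varepsilon P_{\mathcal L^\perp}\succeq0 .$$

The controls are $s\in[0,1]^q$, together with unused padding. Put $\sigma=2s-\mathbf 1$, extend $\mathbf D_\sigma$ linearly, and let $d(s)$ be the diagonal of $I-\mathbf D_\sigma$. Each $d_i(s)$ is $2s_l$ or $2(1-s_l)$ for some $l$, and each $l$ governs $m/q$ sites. The matrix $A=G_\sigma-\operatorname{Diag}(d(s))$ is constant. Define

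$$f=\varphi_0+\sum_id_i(s)w_i+\frac{4m}q\sum_ls_l(1-s_l).$$

At each 0–1 point $\bar s$, the function $f$ reduces to $\varphi_{d(\bar s)}$. Moreover $f(0)=0$, and $f=O(m)$ on the cube.

Bisect every $s_l$ once. On the leaf containing $\bar s$, put $\tau=\sum_l|s_l-\bar s_l|$. The McCormick inequalities give

$$\Big[\sum_i\big(d_i(s)-d_i(\bar s)\big)w_i\Big]\ge-\frac{2m}q\tau,\qquad\frac{4m}q\sum_l[s_l(1-s_l)]\ge\frac{2m}q\tau .$$

By Lemma 1, the semidefinite bound is nonnegative at all $2^q$ leaves. Hence $f^*=0$, and Proposition 1(a) proves part (a) of Theorem 2.

### 5.3 No quadric serves a spread tuple

We apply Proposition 2 with $\mathcal J=\{\pm1\}^q$ and $r=\lfloor\delta_1k\rfloor$. Here $\delta_1\le\delta/T$ is a sufficiently small absolute constant.

(i) *A matrix of type 1.* Given $\sigma$ and $F$, let $\Pi=I-P_{\mathcal X_F}$, and put

$$\Gamma=\Pi\big(I+\tfrac1{100}U_\sigma\big)\Pi,\qquad\Sigma'=\tfrac78\Phi\Gamma\Phi^\top.$$

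The rows of $\Sigma'$ in $F$ vanish.

Let $\mu$ be a unit vector supported on a set $J$ disjoint from $F$, with $|J|\le r$. The vector $\Pi\Phi^\top\mu$ lies in $\mathcal X_{F\cup J}$. By Lemma 4(b), its squared norm is in $[0.99,1.01]$. By Lemma 4(c), $\mu^\top\Phi\Gamma\Phi^\top\mu\in[\frac67,\frac87]$. So $\Sigma'$ has type 1.

Both $U_\sigma$ and $I+U_\sigma/100$ have norm at most $T$, and $I-\Pi$ has rank at most $r$. Since $\operatorname{tr}U_\sigma=0$, Lemma 4(e) gives

$$\operatorname{tr}(U_\sigma\Gamma)\ge m/200-2T^2r.$$

For small $\delta_1$, it follows that

$$\langle G_\sigma,\Sigma'\rangle=2\varepsilon\operatorname{tr}\Sigma'-\tfrac78\operatorname{tr}(U_\sigma\Gamma)\le-m/500 .$$

We also have $\|\Sigma'\|\le T^2$.

(ii) *Condition (H1).* Given $Z$, set to zero the coordinates in $F$ of all its vectors. Let $P$ be the projector onto the resulting subspace.

Take a centered Gaussian vector $g$ with covariance $P$, and independent Bernoulli variables $b_i$ of mean $\sqrt{P_{ii}}$. Let $\Sigma''$ be the second-moment matrix of $\zeta_i=b_i\operatorname{sgn}(g_i)$. It has type 2, and its rows in $F$ vanish. Its trace is $\sum_i\sqrt{P_{ii}}\le\sqrt{mr}$.

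For a correlation matrix $E$, the entrywise arcsine satisfies $\arcsin(E)\succeq E$, as in Nesterov's rounding argument [24]. The arcsine formula and $\sqrt{P_{ii}}\ge P_{ii}$ therefore give $\Sigma''\succeq\frac2\pi P$.

Set $t=1/(4T^2)$ and

$$\Sigma(\sigma,F,Z)=t\Sigma'+(1-t)\Sigma''.$$

This matrix is admissible. It is positive semidefinite on $Z$, because $(1-t)\frac2\pi\ge\frac14=tT^2$. For small $\delta_1$,

$$\langle G_\sigma,\Sigma(\sigma,F,Z)\rangle\le-\frac{tm}{500}+\|G_\sigma\|\sqrt{mr}\le-\frac{tm}{1000}.$$

So we may take $\Delta=tm/1000$.

(iii) *Condition (H2).* Fix a sign vector $\sigma$. By Hoeffding's inequality, the fraction of sign vectors $\sigma'$ with $|\langle\sigma,\sigma'\rangle|>\theta q$ is at most $2e^{-\theta^2q/2}\le1/(2Tp)$. A greedy choice therefore finds a spread tuple in every subset of $\mathcal J$ of density at least $1/p$.

Let $F_j,\Pi_j,U_j,\Gamma_j$ be the data of such a tuple. The matrices $\Sigma''$ are positive semidefinite, so it suffices to prove $\sum_j\Gamma_j\succeq0$.

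Let $F=\bigcup_jF_j$, so that $|F|\le\delta k$. Given $\xi$, let $y$ be its component orthogonal to $\mathcal X_F$. Then $\Pi_j\xi=y+h_j$ with $h_j\in\mathcal X_F$. Put $M^2=\sum_j|h_j|^2$. Parts (a), (d) and (c) of Lemma 4 give

$$\Big|\sum_j(y+h_j)^\top U_j(y+h_j)\Big|\le42T|y|^2+6\sqrt T\,|y|M+2M^2\le45\big(T|y|^2+M^2\big).$$

Hence

$$\sum_j\xi^\top\Gamma_j\xi\ge\big(1-\tfrac{45}{100}\big)\big(T|y|^2+M^2\big)\ge0,$$

which proves (H2).

(iv) *Normalization.* We have $\Delta=\Omega(m)$ and $f=O(m)$, so dividing $f$ by its maximum leaves a constant gap. For small $\kappa$, we have $\kappa n\le r$ and $2^{\kappa n}(2p)^C\le2^r$. Proposition 2 gives part (b). □

## 6 Conclusions

On a single box, one quadric is as strong as any number of them. Over a tree, this fails as badly as it can: one quadric per leaf may be necessary, and removing one may multiply the tree size by $2^{\Omega(n)}$. At constant accuracy, no polynomial limit on the pool size avoids such a blow-up. These results give a worst-case justification for generating quadrics at the nodes, as proposed in [1]. Corollary 1(b) also supports the use of high-rank cuts.

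The results extend in two directions. First, they do not rely on multiple optimal solutions. If $\Delta$ is the gap in either theorem, adding $\frac{\Delta}{2n}\sum_ix_i$ to $f$ makes the origin the unique minimizer. This preserves (a), and preserves (b) with gap $\Delta/2$. Second, the lower bound of Theorem 2 uses only distributions on 0–1 points. That theorem therefore also holds for unconstrained 0–1 quadratic programs, with (1b) taken over the binary points.

The instances are built for the purpose, and the constants are very small, so we make no prediction for benchmark instances. Parts (a) assert that a good tree and pool exist, and do not bound the number of iterations that the Cutting Quadrics Algorithm needs to find them. Parts (b) do not cover branching on general linear forms, additional lifting variables, or dominance rules that discard parts of the box without bounding them. It also remains open whether the exact threshold of Theorem 1 can hold at an accuracy independent of $p$.
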